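\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{The Value of a Delayed Snapshot:\\
A Short Proof of the Moeller--Krishnamachari Radius Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent that waits for distant readings acts on older data. Which observation
radius serves it best? Moeller and Krishnamachari answered this question for a
Gaussian field on a line with separable exponential covariance, an
exponentially weighted target, squared loss, and delay proportional to radius.
We give a shorter proof of their full theorem by computing the loss that a
snapshot removes. One identity for distances on the line gives the best
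predictor, in space and time together, and the growth of its variance with the
radius. No covariance integral has to be evaluated, and the variance of the
target is not needed. The proof also shows that their threshold for looking
beyond the local reading is unchanged for every symmetric weight density that
is nonincreasing with distance. The same viewpoint shortens the proof of their
composition law for quadratic teams with affine targets and a stationary state
whose conditional mean decays at a common rate.
\end{abstract}

\section{Introduction}

Readings from distant parts of a network take time to arrive. If an agent uses
readings with a common timestamp, a wider view is therefore an older one.
Moeller and Krishnamachari \cite{mk} study this tradeoff in two stages. They
first state a composition law, going back to Marschak and Radner \cite{mr},
that separates the effect of delay from the effect of scope. They then find the
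best scope for a Gaussian field on a line. With correlation length $\ell_s$,
coherence time $T$, and propagation speed $v$, their optimal radius is positive
exactly when $vT>2\ell_s$. In their proof this threshold emerges from an
explicit evaluation of the variance of the target. A small example suggests a
more direct route.

\paragraph*{A three-sensor example.}
Place sensors at $-\delta$, $0$, and $\delta$ in a centered Gaussian field with
covariance $e^{-|z-z'|/\ell_s-|t-t'|/T}$. The middle sensor must estimate the
current sum of the two outer readings. If it acts at once, its best estimate is
$2e^{-\delta/\ell_s}$ times its own reading, with variance
$4e^{-2\delta/\ell_s}$. If it uses all three readings at age $\delta/v$, its
best estimate is $e^{-\delta/(vT)}$ times the old sum, with variance
$e^{-2\delta/(vT)}(2+2e^{-2\delta/\ell_s})$. Each variance is the mean squared
error that the estimate removes. The second divided by the first is
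\[
e^{-2\delta/(vT)}\,\frac{1+e^{2\delta/\ell_s}}{2}
=1+\delta\left(\frac1{\ell_s}-\frac2{vT}\right)+O(\delta^2).
\]
The threshold $vT=2\ell_s$ is already visible, and we found it by comparing
only the variances of two estimates.

We follow this approach throughout, and call the loss removed by a snapshot its
\emph{value}. The note answers three questions.
\begin{enumerate}
\item \textbf{Why does delay act as a single discount factor?}
For a quadratic team with an affine target and a stationary, common-rate state,
the composition law \cite[Theorem~1]{mk} is one identity between the gains of
two rules. The local--global crossover \cite[Theorem~2]{mk} follows.

\item \textbf{Where does the radius formula come from?}
In the Gaussian line model, the value of a fresh snapshot is a square plus an
integral of squares. Exponential weights give all these squares a common
factor, which does not affect the maximizer. This proves
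\cite[Theorem~3]{mk} in full and is our main simplification.

\item \textbf{Why is the threshold independent of the decision weights?}
In the same model, the value of the local reading and the initial rate of gain
from widening are multiples of the same square. As a result, the threshold
holds for every symmetric weight density that is nonincreasing with distance.
\end{enumerate}

The first two items reprove known results. The predictor we use is also known
in kriging \cite{dpz}, and we verify it directly. Section~\ref{sec:model} sets
out the two models. Section~\ref{sec:delay} treats delay, and
Section~\ref{sec:radius}, which does not depend on it, treats the radius.
Sections~\ref{sec:related} and~\ref{sec:discussion} compare the argument with
earlier work and state its limits.

\section{Model and observations}
\label{sec:model}

Both models are those of \cite{mk}. In each, $R(r,\tau)$ is the \emph{regret}:
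the infimum of expected loss over all square-integrable rules, linear or not,
that use a snapshot of radius $r\ge0$ and finite age $\tau\ge0$. The state is
centered, so the best action without observations is zero. Write $R_\infty$ for
its expected loss, and put
\begin{equation}
V(r,\tau)=R_\infty-R(r,\tau),\qquad a=e^{-\tau/T},\qquad T>0.
\end{equation}
Minimizing regret means maximizing the value $V$. When $R_\infty>0$, the
\emph{omission share} is $\eta_S(r)=R(r,0)/R_\infty$.

\subsection{A team on a graph}
\label{subsec:graph}

Agents occupy the vertices of a finite graph. Their stacked state $\theta_t$ is
stationary, has mean zero and finite second moment, and satisfies
\begin{equation}
\E[\theta_t\mid\theta_{t-\tau}]=a\,\theta_{t-\tau}.
\label{eq:decay}
\end{equation}
A joint action $x$ loses $\frac12(x-K\theta_t)^\top Q(x-K\theta_t)$, where $K$
and the symmetric matrix $Q\succ0$ are fixed. Local states and actions may be
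vectors, and actions are unconstrained.

Let $\mathcal U_r$ consist of the measurable maps $g$ from states to joint
actions such that $\E\|g(\theta_t)\|^2<\infty$ and each agent's block of $g$
depends only on states within $r$ hops of that agent. This is a vector space,
and by stationarity it does not depend on $t$. The admissible actions at age
$\tau$ are $g(\theta_{t-\tau})$ with $g\in\mathcal U_r$.

\subsection{A Gaussian field on a line}
\label{subsec:line}

Let $\theta(z,t)$ be a centered, jointly Gaussian field with
\begin{equation}
\E[\theta(z,t)\theta(z',t')]=\sigma^2e^{-|z-z'|/\ell_s}e^{-|t-t'|/T},
\qquad \sigma,\ell_s>0.
\label{eq:cov}
\end{equation}
Losses at different locations are uncoupled and the field is stationary, so it
suffices to consider the agent at $z=0$ deciding at $t=0$. It observes
$(\theta(y,-\tau):|y|\le r)$, and its action $x$ loses
\begin{equation}
\frac q2(x-x^\star)^2,\qquad
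x^\star=\int_{\mathbb R}w(u)\,\theta(u,0)\,du,\qquad q>0.
\label{eq:target}
\end{equation}
The weight $w$ is an even probability density. The canonical choice in
\cite{mk} is
\begin{equation}
w(u)=\frac1{2\ell_c}e^{-|u|/\ell_c},\qquad \ell_c>0.
\label{eq:weights}
\end{equation}
Integrals of the field are taken in mean square. Each integrand below is $w$
times a bounded continuous $L^2$-valued function. The integrals therefore
exist, commute with covariances, and are jointly Gaussian with the field.

\section{How delay discounts value}
\label{sec:delay}

What does a team gain by applying a rule to old data and scaling the result by
$a$? The answer gives the composition law.

\begin{theorem}[Composition law \cite{mr,mk}]
\label{thm:composition}
In the model of Section~\ref{subsec:graph}, for all $r$ and $\tau$,
\begin{equation}
\boxed{V(r,\tau)=a^2\,V(r,0).}
\end{equation}
Equivalently, $R(r,\tau)=(1-a^2)R_\infty+a^2R(r,0)$. If $R_\infty>0$, this
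reads $1-R(r,\tau)/R_\infty=e^{-2\tau/T}[1-\eta_S(r)]$.
\end{theorem}

\begin{proof}
Let $J_\tau(g)$ be $R_\infty$ minus the expected loss of the action
$x=g(\theta_{t-\tau})$. By \eqref{eq:decay} and then stationarity,
\[
J_\tau(ag)
=\E\Big[a\,x^\top QK\theta_t-\frac{a^2}2x^\top Qx\Big]
=a^2\,\E\Big[x^\top QK\theta_{t-\tau}-\frac12x^\top Qx\Big]
=a^2J_0(g).
\]
Take the supremum over $g\in\mathcal U_r$, noting that
$a\,\mathcal U_r=\mathcal U_r$.
\end{proof}

\begin{corollary}[Local--global crossover \cite{mk}]
In the same model, let $R_\infty>0$. Current local readings give strictly
smaller regret than a global snapshot of age $\tau$ if and only if
\[
\frac\tau T>\frac12\log\frac1{1-\eta_S(0)},
\]
where the right side is $+\infty$ if $\eta_S(0)=1$. At equality the two regrets
coincide.
\end{corollary}

\begin{proof}
A fresh global snapshot has value $R_\infty$, since it permits the action
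$K\theta_t$. By Theorem~\ref{thm:composition} on the complete graph, its value
at age $\tau$ is $e^{-2\tau/T}R_\infty$. Compare this with the local value
$[1-\eta_S(0)]R_\infty$.
\end{proof}

\section{Finding the best radius}
\label{sec:radius}

We now turn to the line. We compute the value of a snapshot and then maximize
it under the delay $\tau=r/v$.

\subsection{What is a snapshot worth?}

The reading at an end of the observed interval stands in for the whole tail
beyond it, discounted by correlation. For an endpoint at distance $s\ge0$, the
weight it inherits is
\begin{equation}
h(s)=\int_s^\infty w(u)\,e^{-(u-s)/\ell_s}\,du
=\int_0^\infty w(s+y)\,e^{-y/\ell_s}\,dy.
\label{eq:h}
\end{equation}

\begin{lemma}[Value of an interval]
\label{lem:value}
In the model of Section~\ref{subsec:line}, for all $r$ and $\tau$,
\begin{equation}
\boxed{V(r,\tau)=2q\sigma^2e^{-2\tau/T}
\left[h(0)^2+\frac1{\ell_s}\int_0^r h(s)^2\,ds\right].}
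\label{eq:value}
\end{equation}
\end{lemma}

\begin{proof}
Write $\beta=1/\ell_s$, let $\bar u$ be the point of $[-r,r]$ nearest to $u$,
and define the admissible action
\[
\hat x=a\int_{\mathbb R}w(u)\,e^{-\beta|u-\bar u|}\,\theta(\bar u,-\tau)\,du.
\]
For $|y|\le r$ we have $|u-y|=|u-\bar u|+|\bar u-y|$. By \eqref{eq:cov},
$x^\star$ and $\hat x$ therefore have the same covariance with every
observation $\theta(y,-\tau)$. By joint Gaussianity, the centered variable
$x^\star-\hat x$ is independent of the snapshot. Thus $\hat x$ is the
conditional mean of $x^\star$, hence optimal, and
\begin{equation}
V(r,\tau)=\frac q2\,\E[\hat x^2]
=\frac{q\sigma^2a^2}2\iint w(u)w(u')\,e^{-\beta d_r}\,du\,du',
\qquad
d_r=|u-\bar u|+|\bar u-\bar u'|+|\bar u'-u'|.
\label{eq:route}
\end{equation}

Here $d_r$ is the length of the shortest route from $u$ to $u'$ that touches
$[-r,r]$. If the two points share a tail, meaning $u,u'>r$ or $u,u'<-r$, it
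equals $(|u|-r)+(|u'|-r)$. Otherwise it equals $|u-u'|$. As a continuous
function of $r$, it starts at $|u|+|u'|$, has slope $-2$ while the points share
a tail, and is constant afterwards. Hence
\[
e^{-\beta d_r}=e^{-\beta|u|}e^{-\beta|u'|}
+2\beta\int_0^r\mathbf 1\{u,u'>s\text{ or }u,u'<-s\}\,
e^{-\beta(|u|-s)}e^{-\beta(|u'|-s)}\,ds.
\]
Integrate against $w(u)w(u')$, changing the order of integration since all
terms are nonnegative. The first term gives $(2h(0))^2$, and for each $s$ each
of the two tails gives $h(s)^2$. The double integral in \eqref{eq:route} is
therefore $4h(0)^2+4\beta\int_0^rh(s)^2\,ds$.
\end{proof}

\subsection{The radius formula}

\begin{theorem}[Optimal radius {\cite[Theorem~3]{mk}}]
\label{thm:radius}
In the model of Section~\ref{subsec:line}, take the weights \eqref{eq:weights}
and the delay $\tau=r/v$ with $v>0$. Regret has exactly one minimizer over
$r\ge0$, namely
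\begin{equation}
\boxed{r^\star=\max\left\{0,\;
\frac{\ell_c}2\log\frac{\ell_c+vT}{\ell_c+2\ell_s}\right\}.}
\label{eq:radius}
\end{equation}
It is positive if and only if $vT>2\ell_s$. In that regime it is strictly
increasing in each of $T$, $v$, and $\ell_c$, and strictly decreasing in
$\ell_s$.
\end{theorem}

\begin{proof}
For these weights, \eqref{eq:h} gives $h(s)=e^{-s/\ell_c}h(0)$. By
Lemma~\ref{lem:value}, $V(r,r/v)$ is a positive constant times
\[
G(r)=e^{-2r/(vT)}\big[2\ell_s+\ell_c(1-e^{-2r/\ell_c})\big].
\]
Its derivative is
\[
G'(r)=\frac2{vT}\,e^{-2r/(vT)}
\big[(\ell_c+vT)e^{-2r/\ell_c}-(\ell_c+2\ell_s)\big].
\]
The last bracket is strictly decreasing on $\mathbb R$ and vanishes at
\begin{equation}
r_0=\frac{\ell_c}2\log\frac{\ell_c+vT}{\ell_c+2\ell_s}
=\frac12\int_{2\ell_s}^{vT}\frac{ds}{1+s/\ell_c}.
\label{eq:root}
\end{equation}
So $\max\{0,r_0\}$ is the only maximizer of $G$ on $[0,\infty)$. The integrand
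in \eqref{eq:root} is positive and strictly increasing in $\ell_c$, which gives
the threshold and all four monotonicity statements.
\end{proof}

The proof of the radius formula is now complete. The omission curve
\cite[Lemma~1]{mk}, which we did not use, can be read off afterwards. As
$r\to\infty$ we have $d_r\to|u-u'|$, so $V(r,0)\to R_\infty$ by dominated
convergence in \eqref{eq:route}. For the weights \eqref{eq:weights}, it follows
that
\[
\eta_S(r)=1-\frac{2\ell_s+\ell_c(1-e^{-2r/\ell_c})}{2\ell_s+\ell_c}
=\frac{\ell_c}{\ell_c+2\ell_s}\,e^{-2r/\ell_c}.
\]

\subsection{Does the threshold need exponential weights?}

At $r=0$ the bracket in \eqref{eq:value} grows at relative rate $1/\ell_s$,
whatever the weights, while delay removes value at relative rate $2/(vT)$.
Monotone weights make this local comparison decisive.

\begin{proposition}[Threshold for monotone weights]
\label{prop:general}
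In the model of Section~\ref{subsec:line}, let the even density $w$ be
nonincreasing on $(0,\infty)$, and let $\tau=r/v$ with $v>0$. The optimal
radius $r^\star$ is unique. If $vT\le2\ell_s$, then $r^\star=0$. Otherwise
$0<r^\star\le(vT-2\ell_s)/2$.
\end{proposition}

\begin{proof}
The two forms in \eqref{eq:h} show that $h$ is continuous and nonincreasing,
with $h(0)>0$. By Lemma~\ref{lem:value},
\[
\frac d{dr}\log V(r,r/v)=\psi(r)-\frac2{vT},\qquad
\psi(r)=\frac{h(r)^2}{\ell_sh(0)^2+\int_0^rh(s)^2\,ds}\le\frac1{\ell_s+r}.
\]
If $vT\le2\ell_s$, the derivative is negative for every $r>0$. Otherwise
$\psi(0)=1/\ell_s>2/(vT)$. The function $\psi$ is continuous and nonincreasing,
and it decreases strictly while it is positive. It therefore crosses $2/(vT)$
exactly once. By the displayed bound, the crossing lies in
$(0,vT/2-\ell_s]$.
\end{proof}

The upper bound cannot be lowered over this class of weights:
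\eqref{eq:root} approaches it as $\ell_c\to\infty$, a limit noted in \cite{mk}.

\section{Related Work}
\label{sec:related}

\subsection{Delayed Information in Teams}

The only earlier proof of Theorem~\ref{thm:radius} known to us is in
\cite[Section~4.3 and Appendix~C]{mk}. Before optimizing, it takes three steps.
A temporal innovation argument factors out the delay. The spatial Markov
property and self-similarity of the two conditionally independent tails then
give the omission curve up to the constant $\eta_S(0)$. Finally, that constant
is found by evaluating $\operatorname{Cov}(x^\star,\theta(0,0))$ and
$\operatorname{Var}(x^\star)$. The latter is a double integral split into three
ranges, with a separate convention when $\ell_s=\ell_c$.

Lemma~\ref{lem:value} replaces all three steps. Its double integral factors
into squares, and even $h(0)$ is never evaluated. The closing sign argument and
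the integral form in \eqref{eq:root} are taken from \cite{mk}, where that form
gives monotonicity in $\ell_c$. The balance of relative rates in
Proposition~\ref{prop:general} is an instance of \cite[Proposition~2]{mk}.

Moeller and Krishnamachari attribute both that balance and the composition law
to Marschak and Radner \cite[Ch.~7]{mr}. Our saving in
Theorem~\ref{thm:composition} is modest. We keep the rescaling of rules used in
\cite{mk}, but working with gains removes the orthogonal splitting of the error
and the computation of the innovation variance.

\subsection{Prediction of Gaussian Fields}

The nearest-point predictor reflects the Markov property of the
Ornstein--Uhlenbeck process \cite{doob}, and is an exact case of the screening
effect in kriging \cite{stein}. Dette, Pepelyshev, and Zhigljavsky give its
weights for a product of exponential covariances, and note that an average is
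best predicted by averaging the pointwise predictors
\cite[Example~2.1 and Section~2.4]{dpz}. Maximizing the variance of the
predictor is standard in sampling design. Dette and Solinus \cite{ds} use such
a criterion and factor it into spatial and temporal parts for noiseless
separable models.

Equation~\eqref{eq:value} can also be viewed as the variance of the classical
innovation expansion of an Ornstein--Uhlenbeck process, run outward from the
origin in both directions. Our derivation avoids stochastic integrals by
differentiating a covariance along a growing domain. That idea is familiar from
Hadamard's variational formula, which Hedenmalm and Nieminen \cite{hn} apply to
the Gaussian free field. None of these results is assumed in our proofs.

\section{Discussion and Conclusions}
\label{sec:discussion}

\paragraph{What the proof shows.}
Widening a snapshot at fixed age changes the covariance of two predicted field
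values only when both points lie in the same unobserved tail. On each tail the
rate of change is a product of one function of each point, so the marginal
value is a square. Exponential weights are needed only to solve for the optimum
in closed form.

\paragraph{Scope and limitations.}
Theorem~\ref{thm:composition} allows coupled actions and non-Gaussian states,
but requires the common decay rate \eqref{eq:decay}. Section~\ref{sec:radius}
uses the geometry of the line, the Gaussian covariance \eqref{eq:cov}, and
uncoupled squared loss. All results concern snapshots with a single timestamp,
in an environment that the actions do not affect.

\paragraph{Design implication.}
Under the assumptions of Proposition~\ref{prop:general}, a designer can tell
whether remote readings are worth waiting for from $vT$ and $\ell_s$ alone. If
they are, the weights determine only where the best radius falls in
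$(0,(vT-2\ell_s)/2]$.

\paragraph{AI Use Statement.}
This note, including its proofs, was written by Claude, an AI system.

\end{document}
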